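# Watermarking Diffusion Models at Capacity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a message can be hidden in one sample of a diffusion model, when the law of the sample must stay unchanged, the message must survive an attack, and decoding must be efficient. Random codes reach the information-theoretic limit but take exponential time. The robustness of existing efficient schemes rests on experiments or on an assumed model of sampler inversion. For the Denoising Diffusion Probabilistic Model (DDPM), we give a polynomial-time scheme that applies to every bounded target distribution and needs only $L^2$-accurate scores. Under additive Gaussian noise it attains the one-shot capacity, up to polylogarithmic terms and an arbitrarily small fraction of a metric entropy bound. Against arbitrary attacks of Euclidean norm $\rho$, it carries nearly a $1-\lambda$ fraction of the largest payload that any scheme can protect at radius $\rho/\sqrt\lambda$, for every $\lambda\in(0,1)$. The construction rests on the coefficient design of Li and Yan, under which each denoising step is a Gaussian channel between the injected noise and the final sample.

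**Contents.** 1 Introduction · 2 Problem set-up · 3 Main results · 4 Analysis for the watermark · 5 Discussion · A Proof of auxiliary lemmas · B Proof of Theorem 2 and Corollary 1 · C Technical lemmas

## 1 Introduction

Providers of generative models increasingly wish to attach information to their outputs, such as a user identifier, a time stamp or a signature. For diffusion models, a popular approach encodes this information in the sampler's random noise, so that the network needs no retraining (Wen et al., 2023; Yang et al., 2024; Gunn et al., 2025). In experiments, such methods recover hundreds of bits from edited images. Much less is known about what they can guarantee.

### 1.1 Distortion-free watermarks

A watermark is a communication scheme

$$
w\ \overset{\text{encode}}{\longrightarrow}\ x\ \overset{\text{attack}}{\longrightarrow}\ x'\ \overset{\text{decode}}{\longrightarrow}\ \widehat w ,
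$$

in which the encoder and decoder share a key that the attacker does not know. It is *distortion-free* if, for every message $w$, the sample $x$ has exactly the law of an ordinary model output. In steganography this property is called perfect security (Cachin, 2004).

Without a limit on computation, one can draw an independent model output for each message and decode by searching the list. For a payload of $b$ nats the list has $e^b$ entries, so only logarithmic payloads are feasible. Wang and Moulin (2008) determined the capacity for i.i.d. sources over finite alphabets. They also pointed out that sampling a code from a complicated source is impractical for large message sets. We ask whether capacity can be approached in polynomial time when the source is an arbitrary diffusion model.

### 1.2 Limitations of existing results

One line of work concerns information-theoretic limits. He et al. (2026) treat multi-bit watermarking of stochastic processes, and Jeon et al. (2026) treat watermarking through pretrained generators. Such limits do not by themselves give efficient codes. Indeed, if the source is available only through samples, the number of samples needed can be exponential in the payload per document, even without an attack (Dedić et al., 2009).

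A second line is efficient. It places a codeword in the initial noise and recovers it by approximately inverting the sampler (Yang et al., 2024; Gunn et al., 2025; Gesny and Giboulot, 2026). The underlying codes have rigorous guarantees against corruption of that noise (Christ and Gunn, 2024). However, the passage from an edit of the output to a corruption of the recovered noise is measured or modelled, and a mild edit can randomize the recovered signs (Francati et al., 2025).

To our knowledge, no polynomial-time distortion-free scheme has been proved to recover a superlogarithmic payload from the perturbed output of a general diffusion model.

### 1.3 Our contributions

We construct such a scheme, with no smoothness, log-concavity or product assumption on the data.

- Against additive Gaussian noise, the scheme attains the one-shot capacity up to a small gap (Theorem 1). Its running time is polynomial for each fixed gap.
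- Against every attack of bounded Euclidean norm, it competes with the best computationally unbounded scheme for the same model at a larger radius (Theorem 2). For regular $k$-dimensional data, its payload is optimal to first order at the same radius (Corollary 1).

Our starting point is the work of Li and Yan (2024) on adaptation to low-dimensional structure. They single out the DDPM coefficients for which each step has the same covariance as the true reverse step given the clean sample. The density ratio between the two steps then involves only inner products with the residual, that is, the clean sample minus its current prediction. They use this to remove the ambient dimension from the sampling error. We read the same ratio as the likelihood of a channel: *given the output, the injected noise is a Gaussian shifted along the residual.* A decoder can therefore replay the sampler and identify the noise one piece at a time.

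Several other ingredients are borrowed.

- We use the stochastic localization form of the sampler (Eldan, 2013; Montanari, 2023). Lemma 1 is a version of the discretization bounds of Benton et al. (2024), Potaptchik et al. (2024) and Huang et al. (2024).
- Noise codebooks, searched by correlation with the residual, were introduced for compression by Ohayon et al. (2025). Keyed noise branches appear in PSyDUCK (2025), and correlation between seed and output is used by Goren et al. (2025).
- Successive threshold decoding follows multilevel and sparse superposition codes (Imai and Hirakawa, 1977; Joseph and Barron, 2014).
- The converse in Theorem 2 combines the regeneration attack of Zhao et al. (2024) with the code-length view of diffusion (Ho et al., 2020; Theis et al., 2022).

The main new difficulty is that the strength of the channel at each step depends on the final sample and on the attack. Neither is available when that step is encoded, and one overloaded step stalls the decoder.

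## 2 Problem set-up

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and running times refer to real arithmetic.

**Forward process.** Let $X\sim\mu$ in $\mathbb R^d$, and let $B$ be an independent standard Brownian motion. We index noise levels by the signal-to-noise ratio $t$ and set

$$
Y_t=tX+B_t,\qquad m_t(y)=\mathbb E[X\mid Y_t=y].
$$

Write $\mathsf M(t)=\mathbb E\|X-m_t(Y_t)\|^2$, and let $\mathsf I(t)$ be the mutual information between $X$ and $Y_t$.

**The DDPM sampler.** Let $\widehat m_t$ be a learned estimate of $m_t$. By Tweedie's formula, this is equivalent to a score estimate. Fix a grid $0=t_0<\dots<t_N=T$, and let $\lfloor t\rfloor$ be the last grid point not exceeding $t$. Driven by a Brownian motion $W$, the sampler computes

$$
\widehat Y_t=\int_0^tD_u\,\mathrm du+W_t,\qquad D_t=\widehat m_{\lfloor t\rfloor}(\widehat Y_{\lfloor t\rfloor}),\qquad \widehat X=\widehat Y_T/T. \tag{2.1}
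$$

This takes $N$ network evaluations. We write $\widehat\mu$ for the law of the output $\widehat X$. For every $t$, the paths $W_{[0,t]}$ and $\widehat Y_{[0,t]}$ determine each other.

The first step is a Gaussian initialization. The remaining steps are the DDPM update $y_{i-1}=\alpha_i^{-1/2}(y_i+\eta_is_i(y_i)+\sigma_iZ_i)$, where $s_i$ is the score estimate, with the coefficients analysed by Li and Yan:

$$
\eta_i=1-\alpha_i,\qquad \sigma_i^2=\frac{(1-\alpha_i)(\alpha_i-\overline\alpha_i)}{1-\overline\alpha_i},\qquad \overline\alpha_i=\prod_{j\le i}\alpha_j .
$$

To see this, substitute $t=\overline\alpha_i/(1-\overline\alpha_i)$ and $\widehat Y_t=\sqrt{\overline\alpha_i}\,y_i/(1-\overline\alpha_i)$.

**Target data distribution.** We assume that the support $\mathcal X$ of $\mu$ and the values of $\widehat m_t$ lie in the ball of radius $R$ about the origin. The intrinsic dimension is any $k\ge1$ for which the covering numbers satisfy $N_a(\mathcal X)\le(3R/a)^k$ for $T^{-1/2}\le a\le R$. The choice $k=d$ is always valid. Lemma 7 shows that

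$$
\mathsf I(t)\le k\log\big(5+5R\sqrt{t/k}\big)\qquad(0\le t\le T). \tag{2.2}
$$

**Accuracy of the sampler.** Let $\gamma\le1$ satisfy $t_1\le\gamma/R^2$ and $t_{i+1}\le(1+\gamma)t_i$ for $i\ge1$. Define

$$
\varepsilon_{\mathsf{score}}^2=\sup_{0\le t\le 2T}(t+R^{-2})\,\mathbb E\|\widehat m_t(Y_t)-m_t(Y_t)\|^2 .
$$

Fix an attack strength $\rho\in(0,R]$ and a tolerance $\delta\in(0,1/2]$, and put $\Lambda=10kR/(\rho\delta)$.

**Assumption 1.** $T\ge d\Lambda^4/R^2$ and $\gamma(1+4\mathsf I(T))+2\varepsilon_{\mathsf{score}}^2\log(1+TR^2)\le\delta^2$.

By (2.2), this can be met with $N=\widetilde O(k/\delta^2)$ steps once $\varepsilon_{\mathsf{score}}$ is below $\delta$ by a logarithmic factor. These are the usual requirements for sampling to accuracy $\delta$ in total variation.

**Watermarks and attacks.** A watermark with *payload* $b$ consists of a random key, a set of at least $e^b$ messages, an encoder and a decoder. Both algorithms may use private randomness, and the decoder may return $\perp$ for "no message". The watermark is *distortion-free* if the encoding of every fixed message has law $\widehat\mu$.

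An attack is a randomized map $x\mapsto x'$ with independent randomness. It may depend on the model and the scheme, and it may be computationally unbounded. We consider two classes:

- $\mathcal G_\rho$ is the single attack $x'=x+\rho Z$, where $Z\sim\mathcal N(0,I_d)$.
- $\mathcal B_\rho$ contains all attacks with $\|x'-x\|\le\rho$ almost surely.

For a class $\mathcal A$, let $\mathsf{opt}(b,\mathcal A)$ be the infimum, over all distortion-free watermarks with payload $b$, of the worst error probability over $\mathcal A$ for a uniformly random message.

A watermark is *sound* if it returns a wrong message with probability at most $\delta$ under every attack, and returns $\perp$ with probability at least $1-\delta$ on every input independent of the key. It is *$C$-efficient* if it uses at most $N\Lambda^C$ network evaluations, $dN\Lambda^C$ arithmetic operations and $dN\Lambda^C$ Gaussian key entries.

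## 3 Main results

In both theorems, Assumption 1 holds, $\varepsilon\in(0,1/2)$ and $1\le b\le\Lambda$. The constant $C_\varepsilon$ depends only on $\varepsilon$ and is polynomial in $1/\varepsilon$. Our schemes access $\mu$ only by evaluating the network, and their error bounds hold for every message.

### 3.1 Capacity under Gaussian noise

Let $\varphi$ be the density of $\mathcal N(0,\rho^2I_d)$, and let $X'=X+\rho Z$. Define

$$
\iota=\log\frac{\varphi(X'-X)}{(\mu*\varphi)(X')},\qquad H=k\log\Big(e+\frac{R}{\rho\sqrt k}\Big).
$$

The variable $\iota$ is the information density of the attack. Its mean is $\mathsf I(\rho^{-2})$, which is $O(H)$ by (2.2).

**Theorem 1.** *Suppose that $\delta\le1/C_\varepsilon$. There is a distortion-free, sound, $C_\varepsilon$-efficient watermark with payload $b$ whose error probability under $\mathcal G_\rho$ is at most*

$$
\mathbb P\big(\iota\le(1+\varepsilon)b+\varepsilon H+C_\varepsilon\log^2\Lambda\big)+\varepsilon . \tag{3.1}
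$$

*Conversely, for every $b'>0$,*

$$
\mathsf{opt}(b',\mathcal G_\rho)\ge\mathbb P\big(\iota\le b'-2\log(1/\delta)\big)-3\delta . \tag{3.2}
$$

The proof is in Section 4. Inequality (3.2) is the classical information-spectrum converse. The new statement is that an efficient scheme nearly meets it.

For example, suppose that $\iota$ concentrates around a mean of order $H$, and that $H\gg\log^2\Lambda$. Then every fixed fraction of capacity below one is achieved in polynomial time, with any fixed error probability. The theorem itself does not require concentration, so it also covers mixtures of simple and complex components.

### 3.2 Robustness to arbitrary bounded attacks

Write $\Gamma=C_\varepsilon\log^2(N\Lambda)$. The next two results are proved in Appendix B.

**Theorem 2.** *There is a distortion-free, sound, $C_\varepsilon$-efficient watermark with payload $b$ whose error probability under every attack in $\mathcal B_\rho$ is at most*

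$$
\inf_{0<\lambda<1}\ \mathsf{opt}\Big(\frac{(1+\varepsilon)b+\Gamma}{1-\lambda},\ \mathcal B_{\rho/\sqrt\lambda}\Big)+12\delta .
$$

With $\lambda=1/4$, the scheme protects almost three quarters of what any scheme can protect at twice the radius. Here $k$ affects only the running time and $\Gamma$, so the result applies equally to full-dimensional data. The decoder never evaluates the network at the attacked sample. This is why $L^2$ accuracy suffices even against an attacker who knows where the network is wrong.

For data of regular dimension, the change of radius costs little.

**Corollary 1.** *Suppose also that every ball of radius $a=\rho/\sqrt\varepsilon$ has $\mu$-measure at most $(c_0a/R)^k$. The watermark of Theorem 2 has error at most $16\delta$ against $\mathcal B_\rho$ whenever*

$$
b\le(1-2\varepsilon)\,k\log\frac{\sqrt\varepsilon R}{c_0\rho}-2\Gamma .
$$

*On the other hand, $\mathsf{opt}(b',\mathcal B_\rho)\ge1-3\delta$ whenever $b'\ge k\log(6R/\rho)+\log(1/\delta)$.*

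## 4 Analysis for the watermark (Proof of Theorem 1)

The argument has four parts, of which the first two also serve Theorem 2.

1. Compare the sampler with the forward process.
2. Build a code that chooses where to place its symbols without changing the output law.
3. Show that a suitable placement exists for an attack simulated by the encoder.
4. Transfer success from the simulated attack to the actual one.

Throughout, $\zeta\in(0,1/10]$ is an accuracy parameter, and the horizon $A$ satisfies $1<AR^2\le\Lambda^3$. The message is carried by $W_{[0,A]}$.

### 4.1 Step 1: comparing the sampler with the forward process

Let $\overline X=Y_T/T$, and let $B'$ be a further independent Brownian motion.

**Lemma 1.** *For every $0\le s\le T$,*

$$
\int_0^T\mathbb E\big\|m_{t+s}(Y_{t+s})-\widehat m_{\lfloor t\rfloor+s}(Y_{\lfloor t\rfloor+s})\big\|^2\,\mathrm dt\le\delta^2 . \tag{4.1}
$$

*Moreover, each of the following pairs of laws is within $\delta$ in total variation:*

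*(a) those of $(\widehat Y_{[0,T]},\widehat X+\sigma Z)$ and $(Y_{[0,T]},X+\sigma Z)$, for any $\sigma\ge\rho$;*

*(b) those of $(\widehat X,\widehat Y_{[0,A]})$ and $(\overline X,(t\overline X+B'_t)_{t\le A})$.*

*Proof.* See Appendix A.1.

When we replace $\widehat Y$ by one of these comparison paths, we define $D$ and $W$ from that path through (2.1).

### 4.2 Step 2: constructing the code

**Parameters.** Put $a_j=(1+\zeta^2)^{j-1}/R^2$ for $1\le j\le L$, where $L$ is the last index with $a_L<A$, and put $a_{L+1}=A$. The $j$-th *layer* is $[a_j,a_{j+1})$. Its length is $h_j\le\zeta^2a_j$, and $L\le7\zeta^{-2}\log\Lambda$. Set

$$
\nu=\delta e^{-L/\zeta},\qquad r_{\max}=\lceil1/\nu\rceil,\qquad n_{\mathsf{test}}=\lceil\nu^{-4/\zeta}\log(1/\delta)\rceil,
$$

$$
q=\big\lceil(\Lambda^8r_{\max}n_{\mathsf{test}}/\nu)^{4/\zeta^2}\big\rceil,\qquad \theta=\sqrt{2(1+\zeta)\log q},\qquad n=\lceil b/\log q\rceil .
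$$

Then $\log q=O(\zeta^{-6}\log\Lambda)$ and $n\le\Lambda$. A message is a word $w\in\{1,\dots,q\}^n$.

**Schedules.** Let $g=\lceil\zeta n/L\rceil$. Choose nonnegative multiples $n_1,\dots,n_L$ of $g$ with sum $g\lceil n/g\rceil$. Split layer $j$ into $n_j$ equal half-open intervals, leaving it unused if $n_j=0$. The first $n$ resulting intervals $J_1,\dots,J_n$ form a *schedule*, and we call them its *sections*. The set $\mathcal S$ of all schedules satisfies

$$
|\mathcal S|\le\binom{\lceil n/g\rceil+L-1}{L-1}\le2^{L/\zeta+L}\le\delta/\nu .
$$

Our choice of $q$ therefore gives

$$
n_{\mathsf{test}}\,r_{\max}\,n\,|\mathcal S|\,q^{-\zeta^2/4}\le\delta,\qquad \zeta\theta\ge8 . \tag{4.2}
$$

For $f:[0,A]\to[0,\infty)$, call a schedule *$f$-admissible* if each section $J$ satisfies $|J|\inf_Jf\ge(1+\zeta)^2\theta^2$. Define

$$
\Sigma(f)=\frac12\sum_{j=1}^Lh_j\inf_{[a_j,a_{j+1})}f,\qquad b_0=(1+5\zeta)b+3L\log q .
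$$

**Lemma 2.** *If $\Sigma(f)\ge b_0$, then some schedule is $f$-admissible.*

*Proof.* See Appendix A.2.

The code has three further components, which we choose according to the attack class.

- A *probe* $u_t(W,x)$ is a unit vector determined by $x$, $\lfloor t\rfloor$ and $\widehat Y_{\lfloor t\rfloor}$.
- A *label* $\mathrm{lab}(W,\omega)\in\mathcal S\cup\{\perp\}$ is determined by $W$ and an auxiliary vector $\omega\in\mathbb R^d$.
- At most $n_{\mathsf{test}}$ *test points* are computed from the received sample and private randomness.

The probe defines the statistic

$$
\xi_J(W,x)=|J|^{-1/2}\int_J\langle u_t(W,x),\mathrm dW_t\rangle ,
$$

which is a finite sum. We say that $W$ *passes* a schedule $S$ at $x$ if $\xi_J(W,x)\ge\theta$ for every section $J$ of $S$.

**Key.** The key contains independent Brownian motions $W^{S,r,c}$ for $S\in\mathcal S$, $1\le r\le r_{\max}$ and $0\le c\le q$. Let $W^{S,r}[w]$ be the path that follows the increments of $W^{S,r,w_i}$ on the $i$-th section of $S$, and those of $W^{S,r,0}$ outside the sections.

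**Encoder.**

1. Draw a private *pilot* $(W^0,\omega^0)$, consisting of a Brownian motion and an independent standard Gaussian vector. Let $S=\mathrm{lab}(W^0,\omega^0)$.
2. If $S\ne\perp$, draw fresh standard Gaussian vectors $\omega^r$, and select the first pair $(W^{S,r}[w],\omega^r)$ whose label is $S$.
3. If $S=\perp$ or there is no such pair, select the pilot.
4. Output $\widehat X$ for the selected path.

**Decoder.** For every test point $x$ and every $(S,r)$, try to build a word from left to right. Given its first $i-1$ symbols, compute $\xi_{J_i}$ for each of the $q$ possible next symbols, by running the sampler to the end of $J_i$. Append the first symbol whose statistic is at least $\theta$, and abandon the word if there is none. Return the first completed word, or $\perp$ if no word is completed.

**Lemma 3.** *For every message, the selected pair $(W,\omega)$ has the law of the pilot. The watermark is distortion-free and sound. Under any attack, its error probability is at most*

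$$
2\delta+\mathbb P\big(\mathrm{lab}(W,\omega)=\perp,\ \text{or } W \text{ passes } \mathrm{lab}(W,\omega)\text{ at no test point}\big).
$$

*Proof.* See Appendix A.3.

Paths are needed only at grid points and section endpoints, of which there are at most $N+1+2n|\mathcal S|$. Both probes below cost at most $2N$ network evaluations per path, and both labels are computed by scanning $\mathcal S$. Hence the watermark is $O(\zeta^{-6})$-efficient.

### 4.3 Step 3: finding a schedule for a simulated attack

For the rest of this section, assume $\delta\le\zeta$ and set

$$
A=\frac1{\zeta\rho^2},\qquad \sigma=\frac{\rho}{\sqrt{1-\zeta}},\qquad s=\sigma^{-2}.
$$

Then $1<AR^2\le\Lambda^3$ and $s\le T$. Write $\mathrm{dir}(v)=v/\|v\|$, with $\mathrm{dir}(0)$ a fixed unit vector. The probe is

$$
u_t(W,x)=\mathrm{dir}\Big(\widehat m_{\lfloor t\rfloor+s}\big(\widehat Y_{\lfloor t\rfloor}+sx\big)-D_t\Big).
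$$

This is the direction in which the prediction moves when $x$ is supplied as a second noisy observation. Let $\mathrm{lab}(W,\omega)$ be the first schedule, in a fixed order, that $W$ passes at $\widehat X+\sigma\omega$. If there is none, the label is $\perp$.

**Lemma 4.** *With these choices,*

$$
\mathbb P(\mathrm{lab}(W,\omega)=\perp)\le\mathbb P\big(\iota\le(1+\zeta)b_0+83\sqrt\zeta\,\mathsf I(A)+2\zeta^{-3/2}\big)+\sqrt\zeta+3\delta .
$$

*Proof.* See Appendix A.4.

### 4.4 Step 4: passing from the simulated attack to the actual one

The schedule was chosen for the noise $\omega$, which is independent of the actual attack noise. The slack between $\sigma$ and $\rho$ lets the decoder compensate. On receiving $x'$, it uses the test points

$$
x'+\sqrt\zeta\,\sigma Z_i\qquad(1\le i\le n_{\mathsf{test}}),
$$

where the $Z_i$ are independent standard Gaussian vectors.

**Lemma 5.** *Under $\mathcal G_\rho$, the probability that $\mathrm{lab}(W,\omega)\ne\perp$ but $W$ passes this schedule at no test point is at most $3\delta$.*

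*Proof.* See Appendix A.5.

### 4.5 Step 5: putting everything together

By Lemmas 3, 4 and 5, the error probability is at most

$$
\mathbb P\big(\iota\le(1+\zeta)b_0+83\sqrt\zeta\,\mathsf I(A)+2\zeta^{-3/2}\big)+\sqrt\zeta+8\delta .
$$

Inequality (2.2) gives $\mathsf I(A)\le(1+\log(5/\sqrt\zeta))H$. Also $L\log q=O(\zeta^{-8}\log^2\Lambda)$. Taking $\zeta=c\varepsilon^4$ for a small universal constant $c$ proves (3.1).

For the converse, put $i(x,y)=\log\big(\varphi(y-x)/(\mu*\varphi)(y)\big)$. Apply Lemma 9 with reference density $\mu*\varphi$. Any distortion-free watermark with payload $b'$ then succeeds with probability at most

$$
\delta+\mathbb P\big(i(\widehat X,\widehat X+\rho Z)>b'-\log(1/\delta)\big).
$$

By Lemma 1(a), replacing the arguments of $i$ by $(\overline X,X')$ costs at most $\delta$. Finally,

$$
e^{i(\overline X,X')-\iota}=\frac{\varphi(X'-\overline X)}{\varphi(X'-X)}
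$$

has mean one, so it exceeds $1/\delta$ with probability at most $\delta$. This proves (3.2). ∎

## 5 Discussion

We have shown that a denoiser supplies enough structure to code efficiently under an arbitrary distribution constraint. Several questions remain.

Theorem 2 does not reach the exact capacity at the same radius for every distribution, and we do not know whether an efficient scheme can. The gap $\varepsilon H$ in Theorem 1 is significant when the capacity is much smaller than $H$. The exponent $C_\varepsilon$ is large, so the construction establishes polynomial complexity and is not a practical algorithm.

Distortion-freeness concerns one sample per key. Many samples can be marked with independent keys, at a proportional cost in decoding time and false-alarm probability. We do not obtain the stateless multi-sample undetectability of Gunn et al. (2025). Finally, our attacks are measured in Euclidean norm in the space where the diffusion runs, which excludes most geometric edits.

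## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

By the martingale property in Lemma 6(i), the integrand in (4.1) equals

$$
\mathsf M(\lfloor t\rfloor+s)-\mathsf M(t+s)+\mathbb E\big\|(m_{\lfloor t\rfloor+s}-\widehat m_{\lfloor t\rfloor+s})(Y_{\lfloor t\rfloor+s})\big\|^2 .
$$

Since $\lfloor t\rfloor+R^{-2}\ge(t+R^{-2})/2$, the last term integrates to at most $2\varepsilon_{\mathsf{score}}^2\log(1+TR^2)$.

The difference of the first two terms contributes at most $t_1R^2\le\gamma$ on $[0,t_1]$. For $t\ge t_1$ we have $\lfloor t\rfloor+s\ge(t+s)/(1+\gamma)$. By Lemma 6(ii), the remaining contribution is at most

$$
\int_0^{2T}\Big[\mathsf M\Big(\frac u{1+\gamma}\Big)-\mathsf M(u)\Big]\mathrm du\le2\gamma\,\mathsf I(2T)\le4\gamma\,\mathsf I(T).
$$

Assumption 1 now gives (4.1).

By Lemma 6(iii), Lemma 6(iv) and (4.1) with $s=0$, the KL divergence of the law of $Y_{[0,T]}$ from that of $\widehat Y_{[0,T]}$ is at most $\delta^2/2$. By Pinsker's inequality, we may replace $(\widehat Y,\widehat X)$ by $(Y,\overline X)$ at a cost of $\delta/2$.

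For (a), condition on $(X,Y)$. Replacing $\overline X+\sigma Z$ by $X+\sigma Z$ then costs at most

$$
\frac{\mathbb E\|\overline X-X\|}{2\sigma}\le\frac{\sqrt{d/T}}{2\rho}\le\frac\delta2 .
$$

For (b), the process $Y_t-t\overline X=B_t-(t/T)B_T$ is a Brownian bridge independent of $\overline X$. On $[0,A]$, it has the same conditional law as $B'$ given the value at time $A$. With $x=A/T\le1/2$, the KL divergence between the two processes is therefore

$$
\frac d2\big(-x-\log(1-x)\big)\le\frac{dx^2}2 .
$$

Their total variation distance is at most $\sqrt d\,A/(2T)\le\delta/2$. ∎

### A.2 Proof of Lemma 2

The sections in layer $j$ satisfy the admissibility inequality whenever

$$
n_j\le c_j:=\frac{h_j\inf_{[a_j,a_{j+1})}f}{(1+\zeta)^2\theta^2}.
$$

We have $n\le b/\log q+1$ and $(1+\zeta)^4\le1+5\zeta\le3/2$. Thus $\Sigma(f)\ge b_0$ implies

$$
\sum_jc_j=\frac{\Sigma(f)}{(1+\zeta)^3\log q}\ge(1+\zeta)n+L .
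$$

Rounding each $c_j$ down to a multiple of $g$ loses at most $Lg\le\zeta n+L$ in total. The rounded sum is a multiple of $g$ and is at least $n$. Decrease its terms in steps of $g$ until it equals $g\lceil n/g\rceil$. ∎

### A.3 Proof of Lemma 3

Fix the message $w$. For each $S$, the pairs $(W^{S,r}[w],\omega^r)$ are independent copies of the pilot and are independent of it.

Condition on the pilot having label $S\in\mathcal S$. If a pair is accepted, it has the law of the pilot conditioned on this label. The event that none is accepted is conditionally independent of the pilot, so the selected pair has the same conditional law on that event. If the label is $\perp$, the pilot itself is selected. Averaging over the label proves the first claim, and with it distortion-freeness.

Let $p_S$ be the probability of label $S$. The probability that the label is a schedule but no pair is accepted is

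$$
\sum_{S\in\mathcal S}p_S(1-p_S)^{r_{\max}}\le|\mathcal S|/r_{\max}\le\delta . \tag{A.1}
$$

Next, fix a test point, a pair $(S,r)$, a position $i$ and a symbol $c\ne w_i$. Consider the statistic $\xi_{J_i}$ for the prefix $(w_1,\dots,w_{i-1},c)$. The encoder never uses the increments of $W^{S,r,c}$ on $J_i$. They are therefore independent of the test point and of the path before $J_i$, taken jointly.

The probe is a non-anticipating unit vector, so this statistic is exactly $\mathcal N(0,1)$. It reaches $\theta$ with probability at most $q^{-1-\zeta}$. By (4.2), with probability at least $1-\delta$ none of these statistics reaches $\theta$.

On this event, induction on $i$ shows that every partial word built by the decoder is a prefix of $w$. Hence no wrong message is returned. Moreover, $w$ is returned whenever some $W^{S,r}[w]$ passes $S$ at a test point. Together with (A.1), this proves the error bound.

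If the input is independent of the key, every first-section statistic is $\mathcal N(0,1)$. The same union bound then shows that the decoder returns $\perp$ with probability at least $1-\delta$. ∎

### A.4 Proof of Lemma 4

Let $X''=X'+\sqrt\zeta\,\sigma Z_1$, so that $X''-X\sim\mathcal N(0,\sigma^2I_d)$. By Lemma 1(a), at a cost of $\delta$ we may compute the label from the path $Y$ and the point $X''$.

Let $\mathcal F_t$ be generated by $X''$ and $Y_{[0,t]}$. Abbreviate $m_t=m_t(Y_t)$, and put

$$
m'_t=\mathbb E[X\mid\mathcal F_t]=m_{t+s}(Y_t+sX''),\qquad v_t=m'_t-m_t .
$$

The formula for $m'_t$ is Bayes' rule. Jointly with $X$, the process $Y_t+sX''$ has the law of $Y_{t+s}$. By Lemma 6(iii), $\beta_t=Y_t-\int_0^tm'_u\,\mathrm du$ is an $\mathcal F_t$-Brownian motion, and

$$
\mathrm dW_t=(m'_t-D_t)\,\mathrm dt+\mathrm d\beta_t .
$$

We will apply Lemma 2 with $f(t)=\|v_t\|^2$.

**Step 1: admissible schedules are passed.** Define

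$$
D'_t=\widehat m_{\lfloor t\rfloor+s}(Y_{\lfloor t\rfloor}+sX''),\qquad e_t=\|m_t-D_t\|+\|m'_t-D'_t\| .
$$

Since $u_t=\mathrm{dir}(D'_t-D_t)$,

$$
\langle u_t,m'_t-D_t\rangle\ge\|D'_t-D_t\|-e_t\ge\|v_t\|-2e_t .
$$

By (4.1), $\mathbb E\int_0^Ae_t^2\,\mathrm dt\le4\delta^2$. Thus this integral is at most $4$ with probability at least $1-\delta$.

For each fixed interval $J$, the variable $g_J=|J|^{-1/2}\int_J\langle u_t,\mathrm d\beta_t\rangle$ is standard Gaussian. Hence $\mathbb P(g_J<-\zeta\theta/2)\le q^{-\zeta^2/4}$. By (4.2), with probability at least $1-\delta$ we have $g_J\ge-\zeta\theta/2$ for every section of every schedule.

On these two events, the Cauchy–Schwarz inequality gives

$$
\xi_J\ge\big(|J|\inf_Jf\big)^{1/2}-4-\zeta\theta/2\ge\big(|J|\inf_Jf\big)^{1/2}-\zeta\theta .
$$

Every $f$-admissible schedule is therefore passed. By Lemma 2,

$$
\mathbb P(\mathrm{lab}(W,\omega)=\perp)\le\mathbb P(\Sigma(f)<b_0)+3\delta . \tag{A.2}
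$$

**Step 2: comparing $\Sigma(f)$ with an integral.** Let $o_j=\sup_{a_j\le t<a_{j+1}}\|v_t-v_{a_j}\|$ and $\psi(t)=\mathsf M(t)+\mathsf M(t+s)$. Apply Doob's $L^2$ inequality separately to $m_t$ and $m'_t$, each in its own filtration. This gives

$$
\mathbb E\,o_j^2\le8\big(\psi(a_j)-\psi(a_{j+1})\big).
$$

The rectangles $[0,a_j]\times[\psi(a_{j+1}),\psi(a_j)]$ have disjoint interiors and lie under the graph of the nonincreasing function $\psi$. Since $h_j\le\zeta^2a_j$,

$$
\sum_jh_j\,\mathbb E\,o_j^2\le8\zeta^2\int_0^A\psi(t)\,\mathrm dt\le32\zeta^2\,\mathsf I(A).
$$

Within layer $j$ we have $\|v_t\|\le\inf\|v\|+2o_j$, and so $f(t)\le(1+\zeta)\inf f+5o_j^2/\zeta$. On $[0,a_1]$ we use $\|v_t\|\le2R$. With $U_1=\frac5{2\zeta}\sum_jh_jo_j^2$, it follows that

$$
\frac12\int_0^A\|v_t\|^2\,\mathrm dt\le2+(1+\zeta)\Sigma(f)+U_1,\qquad \mathbb E\,U_1\le80\zeta\,\mathsf I(A). \tag{A.3}
$$

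**Step 3: comparing the integral with $\iota$.** By Lemma 6(iv), the information density between $Y_{[0,A]}$ and $X''$ is

$$
\iota'=\frac12\int_0^A\|v_t\|^2\,\mathrm dt+U_2,\qquad U_2=\int_0^A\langle v_t,\mathrm d\beta_t\rangle . \tag{A.4}
$$

Orthogonality of conditional expectations gives $\mathbb E\|v_t\|^2=\mathsf M(t)-\mathsf M(t+s)$. Therefore

$$
\mathbb E\,\iota'=\mathsf I(A)+\mathsf I(s)-\mathsf I(A+s),\qquad \mathbb E|U_2|\le\sqrt{2\mathsf I(A)}\le\zeta\,\mathsf I(A)+1/\zeta .
$$

Recall that $s=(1-\zeta)\rho^{-2}\le\zeta A$. Concavity of $\mathsf I$ yields

$$
\mathbb E(\iota-\iota')=\big[\mathsf I(\rho^{-2})-\mathsf I(s)\big]+\big[\mathsf I(A+s)-\mathsf I(A)\big]\le2\zeta\,\mathsf I(A).
$$

Let $\mathbb P^\otimes$ be the law under which $(X,Y_{[0,A]})$ and $(X',X'')$ are independent, with their original marginals. The true joint law has density $e^\iota$ with respect to $\mathbb P^\otimes$. Hence $\mathbb E\,e^{\iota'-\iota}=\mathbb E^\otimes e^{\iota'}=1$. Since $\max(x,0)\le x+e^{-x}$, the variable $U_3=\max(\iota-\iota',0)$ satisfies

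$$
\mathbb E\,U_3\le1+2\zeta\,\mathsf I(A). \tag{A.5}
$$

Combining (A.3)–(A.5) gives $\iota\le(1+\zeta)\Sigma(f)+U$, where $U=2+U_1+|U_2|+U_3$ has mean at most $83\zeta\,\mathsf I(A)+2/\zeta$. By Markov's inequality, $U$ exceeds $\zeta^{-1/2}$ times this bound with probability at most $\sqrt\zeta$. Substituting into (A.2) finishes the proof. ∎

### A.5 Proof of Lemma 5

Given $W$, let $E_S=\{z:\mathrm{lab}(W,z)=S\}$. With probability at least $1-|\mathcal S|\nu\ge1-\delta$, the realized label is either $\perp$ or a schedule $S$ for which $E_S$ has Gaussian measure at least $\nu$. Condition on a pair $(W,\omega)$ of the latter kind. The attack noise $Z$ remains standard Gaussian.

The test points are $\widehat X+\sigma Z'_i$, where $Z'_i=\sqrt{1-\zeta}\,Z+\sqrt\zeta\,Z_i$. It suffices that some $Z'_i$ lies in $E_S$. Define

$$
F=\{z:\mathbb P(Z'_1\in E_S\mid Z=z)<\nu^{4/\zeta}\}.
$$

Suppose that $F$ has Gaussian measure at least $\nu$. Since $1-\sqrt{1-\zeta}\ge\zeta/2$, Lemma 8 gives $\mathbb P(Z\in F,\,Z'_1\in E_S)\ge\nu^{4/\zeta}$. This contradicts the definition of $F$. Hence $\mathbb P(Z\in F)<\nu\le\delta$.

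Given $Z=z\notin F$, the test points are independent. All of them miss $E_S$ with probability at most $\exp(-n_{\mathsf{test}}\nu^{4/\zeta})\le\delta$. ∎

## B Proof of Theorem 2 and Corollary 1

Take $\zeta=\varepsilon/16$ and $A=\Lambda^3/R^2$. For a point $x$ and a path with predictions $D_t$, define

$$
\Delta_t=\|x-D_t\|,\qquad \underline\Delta_t=\min_{u\le t}\Delta_u,\qquad f(t)=\max(\underline\Delta_t^2-\rho^2,0),\qquad F=\frac12\int_0^Af(t)\,\mathrm dt .
$$

Let $\mathbb Q$ be the comparison law of Lemma 1(b), under which $x=\overline X$ and the path is $tx+B'_t$. Since $\mathbb E\|\overline X-X\|^2=d/T$, Markov's inequality gives

$$
\mathbb Q(\|x\|>2R)\le\delta . \tag{B.1}
$$

We bound both our error and the optimal error in terms of $\mathbb Q(F<b_1)$, where $b_1=9+(1+\zeta^2)b_0$.

### B.1 Step 1: the error of our watermark

Use the code of Section 4.2 with the following components.

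- The only test point is the received sample $x'$.
- The probe is $u_t=\mathrm{dir}(x'-D_t)$.
- The label is the first $f$-admissible schedule, computed with $x=\widehat X$, or $\perp$ if there is none.

By Lemma 1(b), at a cost of $\delta$ we may evaluate the probability in Lemma 3 under $\mathbb Q$. There,

$$
\mathrm dW_t=(x-D_t)\,\mathrm dt+\mathrm dB'_t ,
$$

and $B'$ is independent of $(x,x')$, because the attacker sees only $x$.

Suppose that $f(t)>0$, so that $\Delta_t>\rho$. Then $\langle x'-D_t,x-D_t\rangle\ge\Delta_t^2-\rho\Delta_t>0$. Also, $x-D_t$ is within distance $\rho$ of the line spanned by $u_t$. By Pythagoras,

$$
\langle u_t,x-D_t\rangle\ge\sqrt{\Delta_t^2-\rho^2}\ge\sqrt{f(t)} .
$$

Every section $J$ of an $f$-admissible schedule therefore satisfies

$$
\xi_J\ge(1+\zeta)\theta+|J|^{-1/2}\int_J\langle u_t,\mathrm dB'_t\rangle .
$$

For each fixed $J$, the last term is standard Gaussian. By (4.2), with probability at least $1-\delta$ it is at least $-\zeta\theta$ for every section of every schedule. In that case every $f$-admissible schedule is passed.

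It remains to find such a schedule. The function $f$ is nonincreasing, and $h_{j+1}\le(1+\zeta^2)h_j$. Its integral over layer $j+1$ is thus at most $(1+\zeta^2)h_j$ times its infimum over layer $j$. If $\|x\|\le2R$, then $f\le9R^2$, so $\frac12\int_0^{a_2}f\le9$. Hence

$$
F\le9+(1+\zeta^2)\Sigma(f).
$$

Lemmas 2 and 3, together with (B.1), now give

$$
\mathbb P(\text{error})\le\mathbb Q(F<b_1)+5\delta . \tag{B.2}
$$

### B.2 Step 2: a regeneration attack

Fix $\lambda\in(0,1)$ and put $\rho'=\rho/\sqrt\lambda$. On input $x$, the attacker simulates $Y'_t=tx+B'_t$ and its predictions $D_t=\widehat m_{\lfloor t\rfloor}(Y'_{\lfloor t\rfloor})$. Let $\tau$ be the first grid point in $[0,A]$ with $\Delta_\tau\le\rho'$. The attacker outputs $D_\tau$. If there is no such point, it sets $\tau=\infty$ and outputs $x$. This attack belongs to $\mathcal B_{\rho'}$.

We first show that $\tau$ is usually finite. For the pair $(\overline X,Y)$, orthogonality and (4.1) give

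$$
A\,\mathbb E\,\underline\Delta_A^2\le\int_0^A\mathbb E\|\overline X-D_t\|^2\,\mathrm dt\le\frac{2Ad}T+2\big(2\mathsf I(A)+\delta^2\big)\le4\mathsf I(A)+3 .
$$

By (2.2), the right side is at most $10k\log\Lambda+3\le\delta A\rho^2$. Thus $\underline\Delta_A>\rho$ has probability at most $\delta$ for this pair. By both parts of Lemma 1, the law of $(\overline X,Y_{[0,A]})$ is within $2\delta$ of $\mathbb Q$. Consequently,

$$
\mathbb Q(\tau=\infty)\le3\delta . \tag{B.3}
$$

Now suppose that $\tau<\infty$ and $\|x\|\le2R$. Put $\pi_0=0$. While $\pi_l<\tau$, let $\pi_{l+1}$ be the first later grid point $t$ at which $\Delta_t^2\le\Delta_{\pi_l}^2/(1+\zeta)$ or $t=\tau$.

Since $\Delta_0\le3R$ and $\Delta_t>\rho$ before $\tau$, this sequence reaches $\tau$ within $l_0=5\zeta^{-1}\log\Lambda$ steps. It therefore belongs to a fixed set $\Pi$ of at most $(N+1)^{l_0}$ increasing sequences of grid points.

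For $\pi_l\le t<\pi_{l+1}$, the construction gives $\Delta_{\pi_l}^2\le(1+\zeta)\underline\Delta_t^2$. For $t<\tau$, we have $\underline\Delta_t>\rho'$, and so $f(t)\ge(1-\lambda)\underline\Delta_t^2$. The realized sequence $\pi$ thus satisfies

$$
V_\pi:=\frac12\sum_l(\pi_{l+1}-\pi_l)\Delta_{\pi_l}^2\le\frac{1+\zeta}{1-\lambda}\,F . \tag{B.4}
$$

### B.3 Step 3: the information left by the attack

For each *fixed* $\pi\in\Pi$, with last point $\pi_*$, let $Q_\pi$ be the path law on $[0,\pi_*]$ of the sampler (2.1) run on the coarse grid $\pi$. This law does not depend on $x$. Let $P_x$ be the law of $Y'$ on the same interval. By Lemma 6(iv),

$$
\log\frac{\mathrm dP_x}{\mathrm dQ_\pi}(Y')=V_\pi+M_\pi,\qquad M_\pi=\sum_l\big\langle x-D_{\pi_l},\,B'_{\pi_{l+1}}-B'_{\pi_l}\big\rangle .
$$

This is where the coefficient design matters. However coarse $\pi$ is, the two laws have the same step variances, so no term proportional to $d$ appears.

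Put $z=\log(|\Pi|/\delta)$, and consider any distortion-free watermark with payload

$$
b'\ge\frac{(1+\zeta)^2b_1}{1-\lambda}+\frac{2z}\zeta . \tag{B.5}
$$

Attack it as in Step 2. Each of the following two events has probability at most $\delta$.

1. For some $\pi\in\Pi$, we have $M_\pi>\zeta V_\pi+z/\zeta$. This follows from $\mathbb E\exp(\zeta M_\pi-\zeta^2V_\pi)=1$, Markov's inequality and a union bound.
2. For some $\pi\in\Pi$, the decoder applied to $D_{\pi_*}$ returns the message, and $V_\pi+M_\pi\le b'-z$. This follows from Lemma 9 with reference law $Q_\pi$, and a union bound.

Suppose that neither event occurs, and that $\tau<\infty$, $\|x\|\le2R$ and $F<b_1$. By (B.4) and (B.5), the realized sequence satisfies

$$
V_\pi+M_\pi\le(1+\zeta)V_\pi+z/\zeta\le b'-z .
$$

The attacker outputs $D_{\pi_*}$ for this sequence. Since the second event does not occur, the decoder fails.

The encoded sample has law $\widehat\mu$, so the law of $(x,Y'_{[0,A]})$ is within $\delta$ of $\mathbb Q$. Using (B.1) and (B.3), we conclude that

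$$
\mathsf{opt}(b',\mathcal B_{\rho'})\ge\mathbb Q(F<b_1)-7\delta . \tag{B.6}
$$

Finally, $(1+\zeta)^2(1+\zeta^2)(1+5\zeta)\le e^{8\zeta}\le1+\varepsilon$. Both $L\log q$ and $z/\zeta$ are $O(\zeta^{-8}\log^2(N\Lambda))$. Hence $b'=((1+\varepsilon)b+\Gamma)/(1-\lambda)$ satisfies (B.5) when $C_\varepsilon$ is large enough. Our watermark does not depend on $\lambda$, so (B.2) and (B.6) prove Theorem 2. ∎

### B.4 Proof of Corollary 1

Let $\overline\mu$ be the law of $\overline X$. It is a convolution of $\mu$, so it satisfies the same bound on balls of radius $a=\rho/\sqrt\varepsilon$. Since $\widehat\mu$ and $\overline\mu$ are within $\delta$ in total variation, the set $E=\{\mathrm d\widehat\mu/\mathrm d\overline\mu\le2\}$ satisfies $\widehat\mu(E^c)\le2\delta$.

Put $b^\star=k\log(R/(c_0a))-\log(1/\delta)$. Take as key $\lceil e^{b^\star}\rceil$ independent samples from $\widehat\mu$, one for each message. Decode to the unique codeword in $E$ within distance $a$ of the received point, if there is one. The other codewords are independent of that point, so

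$$
\mathsf{opt}(b^\star,\mathcal B_a)\le2\delta+2e^{b^\star}(c_0a/R)^k=4\delta .
$$

The hypothesis on $b$ implies $((1+\varepsilon)b+\Gamma)/(1-\varepsilon)\le b^\star$. Theorem 2 with $\lambda=\varepsilon$ gives the first claim.

For the second claim, let the attacker move the sample to the nearest point of a minimal $(\rho/2)$-net of $\mathcal X$, whenever that point is within distance $\rho$. This is possible except with probability $\delta+4d/(T\rho^2)\le2\delta$. The decoder then sees one of at most $(6R/\rho)^k$ values. Its success probability is thus at most $2\delta+(6R/\rho)^ke^{-b'}\le3\delta$. ∎

## C Technical lemmas

**Lemma 6.** *For bounded $X$ and $Y_t=tX+B_t$, the following hold.*

*(i) The process $m_t(Y_t)=\mathbb E[X\mid Y_{[0,t]}]$ is a continuous martingale. For $u\le t$, we have $\mathbb E\|m_t(Y_t)-m_u(Y_u)\|^2=\mathsf M(u)-\mathsf M(t)$.*

*(ii) We have $\mathsf I(t)=\frac12\int_0^t\mathsf M(u)\,\mathrm du$. In particular, $\mathsf I$ is nondecreasing and concave, with $\mathsf I(0)=0$.*

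*(iii) Suppose that $(X,V)$ is independent of $B$, and let $\mathcal F_t$ be generated by $V$ and $Y_{[0,t]}$. Then $Y_t-\int_0^t\mathbb E[X\mid\mathcal F_u]\,\mathrm du$ is an $\mathcal F_t$-Brownian motion.*

*(iv) On a finite time interval, let $P_1,P_2$ be path laws started at zero, with unit diffusion coefficient and bounded non-anticipating drifts $f_1,f_2$. If $\beta$ is the driving Brownian motion under $P_1$, then*

$$
\log\frac{\mathrm dP_1}{\mathrm dP_2}=\int\langle f_1-f_2,\mathrm d\beta\rangle+\frac12\int\|f_1-f_2\|^2\,\mathrm dt .
$$

*Proof.* Part (i) follows from Bayes' rule and orthogonality of conditional expectations. Part (ii) is the I-MMSE formula (Guo et al., 2005). Parts (iii) and (iv) are the innovation theorem and Girsanov's formula (Liptser and Shiryaev, 2001, Chapter 7). ∎

**Lemma 7.** *Inequality (2.2) holds.*

*Proof.* If $t\le k/R^2$, then $\mathsf I(t)\le tR^2/2\le k/2$. Otherwise put $a=\sqrt{k/t}\in[T^{-1/2},R]$, and let $X^\star$ be the point nearest to $X$ in a minimal $a$-net of $\mathcal X$. The chain rule and Lemma 6(ii), applied conditionally on $X^\star$, give

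$$
\mathsf I(t)\le\log N_a(\mathcal X)+I(X;Y_t\mid X^\star)\le k\log(3R/a)+ta^2/2\le k\log(5R/a). \qquad ∎
$$

**Lemma 8.** *Let $Z,Z_1$ be independent standard Gaussian vectors, and let $Z'=\alpha Z+\sqrt{1-\alpha^2}\,Z_1$ with $0<\alpha<1$. For measurable sets $E,F$,*

$$
\mathbb P(Z\in F,\,Z'\in E)\ge\big(\mathbb P(Z\in F)\,\mathbb P(Z\in E)\big)^{1/(1-\alpha)} .
$$

*Proof.* This is the reverse hypercontractive inequality of Borell (1982) in its two-function form, with both exponents equal to $1-\alpha$, applied to indicators. See also Mossel et al. (2006). ∎

**Lemma 9.** *Let $w$ be uniform on at least $e^{b'}$ messages and independent of the key, and let $x$ be its encoding. Suppose that a decoder sees the key and an observation $O$ drawn from $P_x$. If $Q$ is a fixed law with $P_x\ll Q$ for all $x$, then for every $z>0$,*

$$
\mathbb P\Big(\widehat w=w,\ \log\frac{\mathrm dP_x}{\mathrm dQ}(O)\le b'-z\Big)\le e^{-z}.
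$$

*Proof.* This is the argument of Verdú and Han (1994). By change of measure, the left side is at most $e^{b'-z}$ times the success probability when $O\sim Q$ is independent of the key and the message. That probability is at most $e^{-b'}$. ∎
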